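\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Sharp stability margins for the fixed-point iterates of the conjugate discrete-time algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a stabilizability and a solvability assumption, Fan and Chiang proved that a fixed-point iteration started from a stabilizing feedback decreases to the maximal solution of the conjugate discrete-time Riccati equation, and that all its iterates are stabilizing. We determine how far the last assertion can be strengthened under the same assumptions. Fix a stable polynomial that annihilates the initial closed loop. The closed-loop eigenvalues of the $k$th iterate then lie in an explicit region, independent of the coefficients and of the order of the equation, and no smaller closed region has this property. The worst stability margin over all orders is asymptotic to $\pi^2/k^2$, whereas the scalar critical example suggests $2/k$. Over equations of order at most $n$, where $n\geq2$, the worst margin is $1/((k+1)\min\{n,k+1\})$ up to factors depending only on the polynomial.
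\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper studies the stability of approximate solutions to the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\mathcal R(X):=A^H\overline XA-A^H\overline XB(R+B^H\overline XB)^{-1}B^H\overline XA+H .
\end{equation}
Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, the matrices $R$ and $H$ are Hermitian, $R$ is nonsingular, and the bar denotes entrywise conjugation. We call $n$ the order of the equation. Inequalities between Hermitian matrices refer to the Loewner order, and $\sigma(\cdot)$, $\rho(\cdot)$ are the spectrum and the spectral radius. We write
\[
\widehat M:=\overline MM,\quad G:=BR^{-1}B^H,\quad R_X:=R+B^H\overline XB,\quad F_X:=R_X^{-1}B^H\overline XA,\quad T_X:=A-BF_X .
\]

Equation \eqref{cdare} comes from the linear quadratic regulation of the antilinear system $x_{j+1}=A\overline{x_j}+B\overline{u_j}$, see \cite{wz}. An approximate solution $X$ supplies the gain $F_X$, whose closed loop is asymptotically stable exactly when $\rho(\widehat T_X)<1$. We call $1-\rho(\widehat T_X)$ the \emph{stability margin} of $X$.

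Fan and Chiang \cite{fc} constructed the maximal solution $X_M$ of \eqref{cdare} as the limit of the fixed-point iteration (FPI)
\begin{equation}\label{fpi}
X_{k+1}=\mathcal R(X_k),\quad k\geq0,
\end{equation}
and showed that every $X_k$ has a positive margin. Acceleration and other extremal solutions were treated later in \cite{cf,c}. The proof of stability in \cite{fc} is by contradiction and gives no estimate. In the scalar critical case, for instance $A=B=R=X_0=1$ and $H=0$, one finds $\widehat T_{X_k}=(k+1)^2/(k+2)^2$, a margin of about $2/k$.

For standard Riccati equations, the stability of finite-horizon feedbacks and of monotone iterates is classical \cite{k,bgpk}. The quantitative results we know of involve the plant and the weights. Examples are the performance bounds of \cite{lk}, the decay estimates for optimal regulators in \cite{ey}, and the worst-case analysis of norm-bounded plants in \cite{pe}. The closest idea comes from linear prediction, where Delsarte, Genin and Kamp \cite{dgk} located the zeros of predictor polynomials in the numerical range of a shift.

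In this work we keep the assumptions of \cite{fc}, recalled in \eqref{ma}. We describe the feedback from which $X_0$ is built only by a stable polynomial $q$ annihilating its closed loop, see \eqref{Sq}. We find the smallest closed set that contains $\sigma(\widehat T_{X_k})$ for all equations of all orders. For example, if $G$ is nonsingular and $X_0=H+A^HG^{-1}A$, then
\begin{equation}\label{first}
\rho(\widehat T_{X_k})\leq\cos^2\frac{\pi}{k+3},\quad k\geq0 .
\end{equation}
When the order is unrestricted, this constant is the best possible for every $k$, even among equations with $\rho(\widehat T_{X_M})=0$. When the order is at most $n$, with $n\geq2$ and $q$ fixed, we determine the worst margin up to constant factors, uniformly in $n$ and $k$.

Section~\ref{sec2} collects the notation and three lemmas. The eigenvalue region is found in Section~\ref{sec3}, and the dependence on $n$ in Section~\ref{sec4}. Section~\ref{sec5} gives explicit examples for \eqref{first}, and Section~\ref{sec6} contains some final remarks.

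\section{Preliminaries}\label{sec2}

Among the Hermitian matrices $X$ with $\det R_X\neq0$, let $\mathbb T$, $\mathbb P$ and $\mathcal R_\leq$ be the sets defined by $\rho(\widehat T_X)<1$, by $R_X>0$ and by $X\leq\mathcal R(X)$, respectively. The assumptions of \cite{fc} are
\begin{equation}\label{ma}
\mathbb T\neq\emptyset\quad\text{and}\quad\mathcal R_\leq\cap\mathbb P\neq\emptyset .
\end{equation}
For $F\in\mathbb C^{m\times n}$ put $A_F:=A-BF$ and $H_F:=H+F^HRF$. Completing the square gives
\begin{equation}\label{square}
H_F+A_F^H\overline XA_F=\mathcal R(X)+(F-F_X)^HR_X(F-F_X).
\end{equation}
Let $\mathcal S_\geq$ consist of the Hermitian $X$ with $X\geq H_F+A_F^H\overline XA_F$ for some $F$ such that $\rho(\widehat A_F)<1$. Under \eqref{ma} this is the set of initial matrices used in \cite{fc}, see \cite[Remark 2.1]{cf}. By \cite[Theorem 3.1]{fc}, if \eqref{ma} holds and $X_0\in\mathcal S_\geq$, then the FPI is well defined, stays in $\mathbb T\cap\mathbb P$, and decreases to the maximal solution $X_M\in\mathbb P$.

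We sort the initial matrices according to $A_F$. For a matrix $M$ let
\[
M^\sharp:=\begin{bmatrix}0&\overline M\\M&0\end{bmatrix},
\]
so that $(M^\sharp)^2=\overline MM\oplus M\overline M$ if $M$ is square. Let $\mathcal Q$ be the set of nonconstant monic real polynomials that are even or odd and have all their zeros in the open unit disk. For $q\in\mathcal Q$ with zeros $\mu_i$, repeated according to multiplicity, define
\begin{equation}\label{Sq}
\mathcal S_q:=\{X=X^H\mid X\geq H_F+A_F^H\overline XA_F\text{ and }q(A_F^\sharp)=0\text{ for some }F\},\qquad
L_q:=\sum_i\frac{1+|\mu_i|}{1-|\mu_i|}.
\end{equation}
The characteristic polynomial $\chi$ of $\widehat A_F$ is real, so $\chi(z^2)$ annihilates $A_F^\sharp$. Hence $\mathcal S_\geq=\bigcup_{q\in\mathcal Q}\mathcal S_q$. If $G$ is nonsingular, the choice $F=R^{-1}B^HG^{-1}A$ shows that every $X\geq H+A^HG^{-1}A$ lies in $\mathcal S_q$ for $q(z)=z$.

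The proofs are carried out for an iteration without conjugation. A \emph{linear model of type $q$} and order $\nu$ consists of $T\in\mathbb C^{\nu\times\nu}$, matrices $D$, $K$ and a matrix $E_0\geq0$ such that
\begin{equation}\label{model}
S:=T-DK\quad\text{satisfies}\quad q(S)=0,\qquad E_0-S^HE_0S\geq K^HK .
\end{equation}
With $\Gamma:=DD^H$, it generates
\[
T_k:=(I+\Gamma E_k)^{-1}T,\qquad E_{k+1}:=T^HE_kT_k,\qquad k\geq0 .
\]
Adding $\varepsilon\sum_{j\geq0}(S^j)^HS^j$ to $E_0$ preserves \eqref{model}. By continuity, we may therefore assume $E_0>0$ when proving that $\sigma(T_k)$ lies in a given closed set.

\begin{Lemma}\label{lemred}
Let $q\in\mathcal Q$.
\begin{enumerate}
\item[(i)] If a CDARE of order $n$ satisfies \eqref{ma} and $X_0\in\mathcal S_q$, then some linear model of type $q$ and order $2n$ has $T_k=T_{X_k}^\sharp$ for all $k$.
\item[(ii)] Given a linear model of type $q$ and order $\nu$ with $\Gamma>0$, there are a real CDARE of order $2\nu$ satisfying \eqref{ma}, with $R=I$, $H=0$, $G>0$, and a matrix $X_0\in\mathcal S_q$, such that $\lambda^2\in\sigma(\widehat T_{X_k})$ whenever $\lambda\in\sigma(T_k)$. For a real model one may take $(A,B,X_0)=(T,D,E_0)$ instead.
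\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Put $Y_k:=X_k-X_M\geq0$, $B_M:=BR_{X_M}^{-1/2}$ and $K_F:=R_{X_M}^{1/2}(F-F_{X_M})$. Then $A_F=T_{X_M}-B_MK_F$, and \eqref{square} with $X=X_M$ yields
\[
H_F+A_F^H\overline{X_k}A_F-X_M=K_F^HK_F+A_F^H\overline{Y_k}A_F\quad\text{for all }F .
\]
Each side has a unique minimizer in $F$. Comparing the minimizers and the minima gives
\[
T_{X_k}=(I+B_MB_M^H\overline{Y_k})^{-1}T_{X_M},\qquad Y_{k+1}=T_{X_M}^H\overline{Y_k}T_{X_k}.
\]
For the $F$ attached to $X_0$ in \eqref{Sq} we also get $Y_0\geq K_F^HK_F+A_F^H\overline{Y_0}A_F$. Now take $T=T_{X_M}^\sharp$, $D=B_M^\sharp$, $K=K_F\oplus\overline{K_F}$ and $E_k=Y_k\oplus\overline{Y_k}$. Then $S=A_F^\sharp$.

(ii) The map $M\mapsto\left[\begin{smallmatrix}\re M&-\im M\\ \im M&\re M\end{smallmatrix}\right]$ respects sums, products and adjoints, and loses no eigenvalues. So it suffices to treat a real model. With $(A,B,X_0,F)=(T,D,E_0,K)$ we have $\widehat T_{X_k}=T_k^2$. Moreover $0\in\mathcal R_\leq\cap\mathbb P$, and $tI\in\mathbb T$ for large $t$. Finally $S^\sharp$ is similar to $S\oplus(-S)$, which $q$ annihilates because it is even or odd.
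\end{proof}

\begin{Lemma}\label{lemdp}
Every linear model has the following properties.
\begin{enumerate}
\item[(i)] For given $x_0$, the cost $\sum_{j=0}^k\|u_j\|^2+x_{k+1}^HE_0x_{k+1}$, subject to $x_{j+1}=Tx_j+Du_j$, has a unique minimizer, and this minimizer has $x_1=T_kx_0$.
\item[(ii)] Let $E_0>0$, $\Gamma_i:=T^i\Gamma(T^i)^H$ and $W_j:=E_0^{-1}+\sum_{i=0}^{j-1}\Gamma_i$. Then $\overline\lambda\in\sigma(T_k)$ if and only if
\begin{equation}\label{pencil}
W_kT^H\eta=\lambda W_{k+1}\eta\quad\text{for some }\eta\neq0 .
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (i) is the usual dynamic programming recursion. For (ii), induction gives $E_k=(T^k)^HW_k^{-1}T^k$ and $T^kT_k=W_kW_{k+1}^{-1}T^{k+1}$. Thus $T_k$ and $TW_kW_{k+1}^{-1}$ have the same characteristic polynomial if $T$ is nonsingular, and by continuity for all $T$. Taking adjoints gives \eqref{pencil}.
\end{proof}

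Our examples will be limits of linear models in which some inputs become very expensive.

\begin{Lemma}\label{lempen}
Let $T\in\mathbb C^{\nu\times\nu}$, $b\in\mathbb C^\nu$, $K_1\in\mathbb C^{1\times\nu}$ and $S_1:=T-bK_1$. Let $\mathcal Y$ be an invariant subspace of $S_1$ on which $q(S_1)=0$, where $q\in\mathcal Q$. Suppose that the problem
\begin{equation}\label{con}
\text{minimize }\ \sum_{j=0}^k|u_j|^2+\sum_{j\geq0}|K_1S_1^jx_{k+1}|^2\quad\text{subject to}\quad x_{j+1}=Tx_j+bu_j,\quad x_{k+1}\in\mathcal Y,
\end{equation}
is feasible for every $x_0$, and write $x_1=\Theta x_0$ for its unique minimizer. Then $\Theta$ is a limit of matrices $T_k$ of linear models of type $q$ and order $\nu$ with $\Gamma>0$.
\end{Lemma}
\begin{proof}
Let $\mu$ be a zero of $q$ and let $\Pi$ be the orthogonal projector onto $\mathcal Y^\perp$. Put $S:=S_1(I-\Pi)+\mu\Pi$ and $K_2:=S_1-S$. Then $q(S)=0$, $\Pi S=\mu\Pi$ and $K_2=K_2\Pi$. Choose $c>0$ with $c(1-|\mu|^2)\geq\|K_2\|^2$. For $\varepsilon>0$, condition \eqref{model} holds with
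\[
D=[\,b,\ \varepsilon I\,],\quad K=\begin{bmatrix}K_1\\ \varepsilon^{-1}K_2\end{bmatrix},\quad E_0=P+c\varepsilon^{-2}\Pi,\quad P:=\sum_{j\geq0}(K_1S^j)^HK_1S^j .
\]
After rescaling the added inputs, the problem in Lemma~\ref{lemdp}(i) is to minimize
\[
\sum_{j=0}^k|u_j|^2+x_{k+1}^HPx_{k+1}+\varepsilon^{-2}\Big(\sum_{j=0}^k\|w_j\|^2+c\|\Pi x_{k+1}\|^2\Big),\qquad x_{j+1}=Tx_j+bu_j+w_j .
\]
Its minimum is at most that of \eqref{con}. Hence the minimizers stay bounded as $\varepsilon\to0$, and each limit point has $w_j=0$ and is feasible and optimal for \eqref{con}. Therefore $T_kx_0\to\Theta x_0$ for every $x_0$.
\end{proof}

\section{The closed-loop spectrum of the iterates}\label{sec3}

Let $Z$ be the backward shift on $\ell^2$, that is, $(Zf)(j)=f(j+1)$ for $j\geq0$. For a monic polynomial $p$ with zeros $z_i$ in the open unit disk, define
\[
\mathcal K(p):=\{f\in\ell^2\mid p(Z)f=0\},\qquad
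\Omega(p):=\{\langle Zf,f\rangle\mid f\in\mathcal K(p),\ \|f\|=1\},\qquad
\mathcal B_p(z):=\prod_i\frac{z-z_i}{1-\overline{z_i}z}.
\]
The space $\mathcal K(p)$ has dimension $\deg p$. The set $\Omega(p)$ is the numerical range of $Z$ on this space, so it is compact and convex.

\begin{Theorem}\label{thmreg}
Let $q\in\mathcal Q$, $k\geq0$, $p(z):=z^{k+1}q(z)$ and $\Lambda_{q,k}:=\{\lambda^2\mid\lambda\in\Omega(p)\}$.
\begin{enumerate}
\item[(i)] If \eqref{ma} holds and $X_0\in\mathcal S_q$, then $\sigma(\widehat T_{X_k})\subseteq\Lambda_{q,k}$.
\item[(ii)] The eigenvalues occurring in (i) are dense in $\Lambda_{q,k}$. This is already true for real CDAREs of order $2(k+\deg q)$ with $R=I$, $H=0$ and $G>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By Lemma~\ref{lemred}(i) it suffices to prove $\sigma(T_k)\subseteq\Omega(p)$ for a linear model with $E_0>0$. Clearly $0\in\Omega(p)$, so let $T_kx_0=\lambda x_0$ with $\lambda\neq0$ and $x_0\neq0$.

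Call any tuple $\xi=(x_0,u_0,\dots,u_k)$ a plan. Its states are given by $x_{j+1}=Tx_j+Du_j$, and we continue it by $u_j:=-Kx_j$ for $j>k$. With $Q:=E_0-S^HE_0S-K^HK\geq0$, put $v_j:=0$ for $j\leq k$ and $v_j:=Q^{1/2}x_j$ for $j>k$. Since $E_0=\sum_{j\geq0}(S^j)^H(K^HK+Q)S^j$, the cost in Lemma~\ref{lemdp}(i) is the quadratic form of
\[
[\xi,\xi']:=\langle u,u'\rangle+\langle v,v'\rangle .
\]

Let $\xi$ be the optimal plan from the eigenvector $x_0$. Its cost is positive. Otherwise $u=0$ and $x_{k+1}=0$, whereas $Tx_0=x_1=\lambda x_0$ would give $x_{k+1}=\lambda^{k+1}x_0\neq0$.

Let $\xi^+:=(x_1,u_1,\dots,u_{k+1})$. The plan $\xi^+-\lambda\xi$ has initial state zero, so optimality gives $[\xi^+-\lambda\xi,\xi]=0$. Furthermore $u^+=Zu$, and $v^+$ agrees with $Zv$ at all indices $j>k$, which include the support of $v$. Hence
\[
\langle Zu,u\rangle+\langle Zv,v\rangle=\lambda\,(\|u\|^2+\|v\|^2).
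\]
For $j>k$ we have $x_j=S^{j-k-1}x_{k+1}$, so every scalar component of $u$ and $v$ belongs to $\mathcal K(p)$. Thus $\lambda$ is a convex combination of points of $\Omega(p)$.

(ii) The space $\mathcal K':=\mathcal K(z^kq)$ is a hyperplane of $\mathcal K(p)$ containing $Z\mathcal K(p)$. Take a unit vector $f\in\mathcal K(p)$ such that
\[
\lambda:=\langle Zf,f\rangle\neq0,\qquad f\notin\mathcal K',\qquad f(1)\neq\lambda f(0).
\]
Each condition removes a proper real algebraic subset of the unit sphere. For the last one, note that $f(0)=0\neq f(1)$ is possible because $\deg p\geq2$. The remaining values of $\lambda$ are therefore dense in $\Omega(p)$. The vector
\[
g:=\frac{Zf-\lambda f}{f(1)-\lambda f(0)}
\]
satisfies $g(0)=1$, $g\perp f$ and $g\notin\mathcal K'$.

We apply Lemma~\ref{lempen} on the state space $\mathcal K'$, with
\begin{equation}\label{data}
b=Zg,\qquad K_1x=-x(0),\qquad Tx=Zx-x(0)b,\qquad\mathcal Y=\mathcal K(q).
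\end{equation}
Then $S_1=Z$. Writing $u_j=x_j(0)+c_j$, we get $x_{j+1}=Z(x_j+c_jg)$ and
\[
x_{k+1}=Z^{k+1}(x_0+c_0g)+\sum_{j=1}^kc_jZ^{k+1-j}g .
\]
The first term lies in $\mathcal Y$, and $Z^{k+1-j}g\in\mathcal K(z^jq)\setminus\mathcal K(z^{j-1}q)$. So the constraint in \eqref{con} says that $c_1=\dots=c_k=0$, and the cost is then $\|x_0+c_0g\|^2$.

The optimal vector $y=x_0+c_0g$ is thus orthogonal to $g$, and $\Theta x_0=Zy$. Identifying both $\mathcal K'$ and $\mathcal K(p)\cap g^\perp$ with $\mathcal K(p)/\mathbb Cg$, we see that $\Theta$ is similar to the compression of $Z$ to $\mathcal K(p)\cap g^\perp$. This compression maps $f$ to $\lambda f$. Lemmas~\ref{lempen} and~\ref{lemred}(ii) complete the proof.
\end{proof}

The shape of $\Omega(p)$ is known from the work of Gau and Wu \cite{gw} and Mirman \cite{m}. We use the following form of their result, see \cite[Theorems 2--5]{mss}. \emph{If $\deg p\geq2$ and $|\omega|=1$, the convex polygon whose vertices are the solutions of $z\mathcal B_p(z)=\omega$ contains $\Omega(p)$, and each of its sides touches $\Omega(p)$.} When $p$ is a power of $z$, the radius computed below is the constant of Haagerup and de la Harpe \cite{hh}.

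\begin{Corollary}\label{cor}
Let $q\in\mathcal Q$, and let $\rho_{q,k}$ be the supremum of $\rho(\widehat T_{X_k})$ over CDAREs of all orders satisfying \eqref{ma} and over all $X_0\in\mathcal S_q$.
\begin{enumerate}
\item[(i)] We have
\[
\cos^2\frac{\pi}{k+2}\leq\rho_{q,k}\leq\cos^2\frac{\pi}{k+2+L_q},
\]
with equality on the right if $q(z)=z^d$. In particular, $k^2(1-\rho_{q,k})\to\pi^2$ for each fixed $q$.
\item[(ii)] Let $q(z)=\chi(z^2)$, where $\chi$ has degree $d$ and its zeros have modulus at most $r<1$. Then $\rho_{q,k}\leq\cos^2\phi$, where $\phi\in(0,\pi/2)$ solves
\[
(k+2)\phi+2d\arctan\Big(\frac{1+r}{1-r}\tan\phi\Big)=\pi .
\]
Equality holds for $\chi(w)=(w-r)^d$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Let $\phi(\theta)$ be the half-length of the arc centered at $e^{i\theta}$ on which $\arg(z\mathcal B_p(z))$ increases by $2\pi$. Its endpoints are consecutive vertices of one of the polygons, so $\max_{\lambda\in\Omega(p)}\re(e^{-i\theta}\lambda)=\cos\phi(\theta)$. By Theorem~\ref{thmreg}, $\rho_{q,k}=\cos^2\min_\theta\phi(\theta)$.

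On the unit circle, the derivative of the argument is $k+2+\sum_i(1-|\mu_i|^2)/|z-\mu_i|^2$. It lies between $k+2$ and $k+2+L_q$, and equals the latter if $q=z^d$. This proves (i).

For (ii), integrate the Poisson kernel. On an arc of half-length $\phi<\pi/2$, a factor $(z^2-w)/(1-\overline wz^2)$ with $|w|\leq r$ contributes at most $4\arctan(\frac{1+r}{1-r}\tan\phi)$. Equality holds for $w=r$ and $\theta=0$.
\end{proof}

Part (i) with $q=z$ is \eqref{first}. Part (ii) applies to every $X_0\in\mathcal S_\geq$, with $d=n$ and $r=\rho(\widehat A_F)$.

\section{The stability margin for a given order}\label{sec4}

The equations in Theorem~\ref{thmreg}(ii) have order proportional to $k$. The next theorem shows that a margin of size $k^{-2}$ requires this, and describes all smaller orders.

\begin{Theorem}\label{thmdim}
Let $q\in\mathcal Q$, $k\geq0$ and $N:=k+1$.
\begin{enumerate}
\item[(i)] If a CDARE of order at most $n$ satisfies \eqref{ma} and $X_0\in\mathcal S_q$, then
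\[
1-\rho(\widehat T_{X_k})\geq\frac{N}{(\min\{2n,N\}+3)(N+L_q)^2}\geq\frac{1}{5(1+L_q)^2\,N\min\{n,N\}} .
\]
\item[(ii)] There is an absolute constant $C$ with the following property. For every $n\geq2$, some real CDARE of order at most $n$ satisfying \eqref{ma}, with $R=I$, $H=0$, $G>0$, and some $X_0\in\mathcal S_q$ give
\[
1-\rho(\widehat T_{X_k})\leq\frac{C}{N\min\{n,N\}} .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of (i)]
The second inequality is elementary. For the first, consider a linear model of order $\nu\leq2n$ with $E_0>0$. After a change of basis, $E_0=I$. Then \eqref{model} says that $U:=\left[\begin{smallmatrix}S\\K\end{smallmatrix}\right]$ is a contraction. Since $T=[I,D]U$,
\[
\Delta:=I+\Gamma-TT^H=[I,D](I-UU^H)[I,D]^H\geq0,\qquad W_{j+1}=TW_jT^H+\Delta .
\]
Let $\lambda$ and $\eta$ satisfy \eqref{pencil}. Put
\begin{gather*}
\Psi:=W_k^{-1}-W_N^{-1}\geq0,\qquad y:=W_kT^H\eta=\lambda W_N\eta,\qquad h:=\Psi y=T^H\eta-\lambda\eta,\\
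a_j:=(\eta^HW_j\eta)^{1/2},\qquad\beta_j:=(h^HW_jh)^{1/2},\qquad\delta:=(\eta^H\Delta\eta)^{1/2},\qquad e:=y^H\Psi y .
\end{gather*}
The two expressions for $y$ give $y^HW_k^{-1}y=a_N^2-\delta^2$ and $y^HW_N^{-1}y=|\lambda|^2a_N^2$. Hence
\begin{equation}\label{energy}
\delta^2+e=(1-|\lambda|^2)\,a_N^2 .
\end{equation}
In particular $|\lambda|\leq1$. We shall bound $a_N$ in terms of $\delta$ and $e$.

\emph{Step 1: a trace inequality.} Let $V:=\sum_{j=0}^kW_j$ and $P_j:=\sum_{i=0}^{j-1}(i+1)\Gamma_i$. Then
\[
V=NW_k-P_k=NW_N-P_N,\qquad P_N=TP_kT^H+\sum_{i=0}^k\Gamma_i\leq TP_kT^H+W_N .
\]
Also $W_N\geq TW_kT^H$, which is equivalent to $T^HW_N^{-1}T\leq W_k^{-1}$. Therefore
\[
\tr(\Psi V)=\tr(W_N^{-1}P_N)-\tr(W_k^{-1}P_k)\leq\nu .
\]
It follows that $\sum_{j=0}^k\beta_j^2=y^H\Psi V\Psi y\leq\nu e$. On the other hand $\beta_0^2\leq\dots\leq\beta_k^2\leq e$, because $\Psi\leq W_k^{-1}$. With $\kappa:=\min\{\nu,N\}$ we obtain
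\begin{equation}\label{beta}
\sum_{j=0}^k\beta_j\leq\sqrt{N\kappa e},\qquad\beta_0\leq\sqrt{\kappa e/N}.
\end{equation}

\emph{Step 2: a bound for $a_0=\|\eta\|$.} Let $Y:=(I-\lambda S)^{-1}$ and $b_i(z):=(z-\mu_i)/(1-\overline{\mu_i}z)$. The standard expansion of the model space kernel reads
\[
\frac{1-\overline{\mathcal B_q(\overline\lambda)}\,\mathcal B_q(z)}{1-\lambda z}
=\sum_i\frac{1-|\mu_i|^2}{(1-\mu_i\lambda)(1-\overline{\mu_i}z)}\prod_{l<i}\overline{b_l(\overline\lambda)}\,b_l(z).
\]
This function has modulus at most $L_q$ on the closed unit disk, and its value at the contraction $S$ is $Y$. By von Neumann's inequality, $\|Y\|\leq L_q$. Consequently
\[
0\leq Y(I-SS^H)Y^H\leq Y(I-|\lambda|^2SS^H)Y^H=Y+Y^H-I\leq2L_qI ,
\]
which means that $\|Y[I,0](I-UU^H)^{1/2}\|\leq\sqrt{2L_q}$. The vector $\zeta:=[I,D]^H\eta$ satisfies $\|(I-UU^H)^{1/2}\zeta\|=\delta$ and
\[
[I,0](I-UU^H)\zeta=\eta-ST^H\eta=(I-\lambda S)\eta-Sh .
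\]
Multiplying by $Y$ gives
\begin{equation}\label{a0}
a_0\leq L_q\beta_0+\sqrt{2L_q}\,\delta .
\end{equation}

\emph{Step 3: conclusion.} From $W_{j+1}=TW_jT^H+\Delta$ and $T^H\eta=\lambda\eta+h$ we get $a_{j+1}^2\leq\delta^2+(a_j+\beta_j)^2$. Induction and the triangle inequality in $\mathbb R^2$ give $a_j\leq(a_0^2+j\delta^2)^{1/2}+\sum_{i<j}\beta_i$. By \eqref{beta} and \eqref{a0},
\[
a_N\leq(\sqrt{2L_q}+\sqrt N)\,\delta+(N+L_q)\sqrt{\kappa e/N}.
\]
Since $(\sqrt{2L_q}+\sqrt N)^2\leq3(N+L_q)^2/N$, the Cauchy--Schwarz inequality yields
\[
a_N^2\leq\frac{(\kappa+3)(N+L_q)^2}{N}\,(\delta^2+e).
\]
Together with \eqref{energy} and Lemma~\ref{lemred}(i), this proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: reduction to a compression.} We identify $\mathbb C^N$ with $\mathcal K(z^N)$. Let $\zeta_1,\dots,\zeta_\nu$ be distinct nonzero nodes with $\nu\leq N$, and let $\mathcal V$ be the span of the vectors $(\zeta_i^j)_{j=0}^{N-1}$. In Lemma~\ref{lempen} take
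\[
T=\mathrm{diag}(1/\overline{\zeta_i}),\qquad b=T(1,\dots,1)^\top,\qquad K_1=0,\qquad\mathcal Y=\{0\}.
\]
An input $u\in\mathbb C^N$ steers $x_0$ to zero exactly when the $i$th entry of $x_0$ equals $-\sum_j\overline{\zeta_i}^{\,j}u_j$ for all $i$. This map $u\mapsto x_0$ is onto with kernel $\mathcal V^\perp$, so the optimal inputs are the elements of $\mathcal V$. The input $Zu$ steers $x_1$ to zero. Hence $\Theta$ is similar to the compression of $Z$ to $\mathcal V$.

By Lemmas~\ref{lempen} and~\ref{lemred}(ii), it suffices to find at most $n/2$ nodes for which this compression has a real eigenvalue $\lambda$ with
\begin{equation}\label{goal}
1-\lambda^2\leq\frac{2^{28}}{N\min\{n,N\}} .
\end{equation}
We make no attempt to optimize the constant. Let $\ell:=\lfloor\min\{n,N\}/8\rfloor$. If $\ell<2^{22}$, the single node $1$ gives $\lambda=1-1/N$, which satisfies \eqref{goal}. From now on $\ell\geq2^{22}$.

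\emph{Step 2: the nodes.} For $z^N=-1$ put $\tilde f(z):=\sum_{j=0}^{N-1}f(j)z^{-j}$. This transform is a multiple of a unitary map, and
\[
\widetilde{Zf}(z)=z\big(\tilde f(z)-f(0)\big),\qquad f(0)=\frac1N\sum_z\tilde f(z).
\]
The transform of $(\zeta^j)_j$ is supported at $\zeta$ if $\zeta^N=-1$, and equals $(1+\zeta^N)z/(z-\zeta)$ otherwise. We use the variables $z=\frac{1+t}{1-t}$ and $\zeta=\frac{1+s}{1-s}$, in which
\begin{equation}\label{cayley}
\frac{z}{z-\zeta}=\frac{(1-s)(1+t)}{2(t-s)} .
\end{equation}
The roots $z\neq-1$ correspond to $t=\pm i\tau_j$, where $\tau_j:=\tan\frac{(2j-1)\pi}{2N}$ and $1\leq j\leq N/2$. The numbers $y_j:=N\tau_j$ satisfy $y_j\geq j$ for all $j$, and $y_j\leq4j-2$ for $j\leq2\ell$. Let
\[
\mathcal J:=\{1\}\cup\{j\mid\ell<j\leq N/2\},\qquad\mathcal T:=\{\pm i\tau_j\mid j\in\mathcal J\},
\]
and define $\mu>0$ by $(N^2\mu^2+y_1^2)^2=\ell^3$. Then $\tau_1<\mu\leq\ell/N\leq1/8$.

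As nodes we take the roots of $z^N=-1$ that do not correspond to points of $\mathcal T$, together with the three positive numbers $\zeta$ given by $s=0,\pm\mu$. There are at most $2\ell+2\leq\min\{n,N\}/2$ nodes. Put $\omega(t):=t(\mu^2-t^2)$. By \eqref{cayley}, $f\in\mathcal V$ if and only if
\begin{equation}\label{member}
\tilde f=(1+t)\,\psi(t)/\omega(t)\ \text{ on }\mathcal T\quad\text{for a polynomial }\psi\text{ of degree at most }2 .
\end{equation}

\emph{Step 3: an auxiliary quartic.} Let $M_i:=\sum_{t\in\mathcal T}|t|^{2i}|\omega(t)|^{-2}$, and define
\begin{gather*}
c_0:=\frac{M_1M_3-M_2^2}{M_0M_2-M_1^2},\quad c_1:=\frac{M_2}{M_1},\quad c_2:=c_1+c_0\frac{M_0}{M_1},\quad\gamma:=\frac{1+c_2+c_0}{1+c_1},\\
\Phi(t):=t^4+c_2t^2+c_0+\gamma(t^3+c_1t).
\end{gather*}
By the Cauchy--Schwarz inequality $c_0>0$. So all coefficients of $\Phi$ are positive, and $\gamma\geq1$. Direct substitution shows that $\Phi(-1)=0$ and
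\begin{equation}\label{orth}
\sum_{t\in\mathcal T}\Phi(t)\,t^i\,|\omega(t)|^{-2}=0,\qquad i=0,1,2 .
\end{equation}

Write $M_i=2N^{6-2i}m_i$, where $m_i=\sum_{j\in\mathcal J}y_j^{2i-2}(N^2\mu^2+y_j^2)^{-2}$. The bounds on $y_j$ and $N\mu\leq\ell$ give
\[
m_0\geq\frac1{4\ell^3},\qquad m_1\leq\frac1{\ell^3}+\sum_{j>\ell}\frac1{j^4}\leq\frac2{\ell^3},\qquad
m_2\geq\sum_{j=\ell+1}^{2\ell}\frac1{4y_j^2}\geq\frac1{256\,\ell},\qquad m_3\leq\frac N2 .
\]
Hence $M_1^2/(M_0M_2)\leq2^{12}/\ell^2\leq1/2$, and
\[
\alpha_1:=\frac{4c_0}{c_1}\leq\frac{8M_1^2M_3}{M_0M_2^2}=\frac8{N^2}\cdot\frac{m_1^2}{m_0m_2}\cdot\frac{m_3}{m_2}\leq\frac{2^{22}}{N\ell}\leq\tau_1 .
\]
Since $M_0/M_1\leq\tau_1^{-2}$, $\gamma\geq1$ and $\alpha_1\leq1/2$, we conclude that
\begin{equation}\label{sign}
\Phi(-\alpha_1)\leq c_2\alpha_1^2+c_0-c_1\alpha_1\leq2c_0-c_1\alpha_1/2=0 .
\end{equation}

\emph{Step 4: the eigenvector.} The function $h(t):=\Phi(t)/((1+t)\omega(t))$ is a cubic divided by $\omega$. For $0<\alpha\leq\alpha_1$ put $\lambda:=(1-\alpha)/(1+\alpha)$, and define $f$ by
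\[
\tilde f(z):=\frac{z}{z-\lambda}\big(h(t)\mathbf 1_{\mathcal T}-h(-\alpha)\big),
\]
where the first term in parentheses is zero outside $\mathcal T$. The quotient $(h(t)-h(-\alpha))/(t+\alpha)$ has the form $\psi/\omega$ with $\psi\neq0$ and $\deg\psi\leq2$. So \eqref{cayley} and \eqref{member} show that $0\neq f\in\mathcal V$.

Suppose that $f(0)+h(-\alpha)=0$. Then the transform of $Zf-\lambda f$ is $z\,h(t)\mathbf 1_{\mathcal T}$. On $\mathcal T$ we have $\overline t=-t$ and $z(1-t)=1+t$. By \eqref{member} and \eqref{orth}, $Zf-\lambda f$ is then orthogonal to $\mathcal V$, so $\lambda$ is an eigenvalue of the compression.

It remains to find such an $\alpha$. Since $\frac1N\sum_zz/(z-\lambda)=1/(1+\lambda^N)$,
\begin{equation}\label{char}
f(0)+h(-\alpha)=\frac{1+\alpha}{2N}\,\Sigma(\alpha)+\frac{\lambda^N}{1+\lambda^N}\,h(-\alpha),\qquad
\Sigma(\alpha):=\sum_{t\in\mathcal T}\frac{(1+t)h(t)}{t+\alpha}.
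\end{equation}
This is a real continuous function on $(0,\alpha_1]$. As $\alpha\to0$, the sum $\Sigma(\alpha)$ stays bounded, while
\[
h(-\alpha)=-\frac{\Phi(-\alpha)}{(1-\alpha)\,\alpha\,(\mu^2-\alpha^2)}\to-\infty .
\]
At the other endpoint, $h(-\alpha_1)\geq0$ by \eqref{sign}. On $\mathcal T$ we have $\overline{h(t)}=h(-t)$, and $(h(-t)-h(\alpha))/(t+\alpha)$ is a polynomial of degree at most $2$ divided by $\overline{\omega(t)}$. Thus \eqref{orth} gives
\[
h(\alpha)\Sigma(\alpha)=\sum_{t\in\mathcal T}\frac{1+t}{t+\alpha}|h(t)|^2=\sum_{t\in\mathcal T}\frac{\alpha+|t|^2}{\alpha^2+|t|^2}|h(t)|^2\geq0 .
\]
As $h(\alpha_1)>0$, we get $\Sigma(\alpha_1)\geq0$. Hence \eqref{char} vanishes at some $\alpha\in(0,\alpha_1]$. For this value, $1-\lambda^2\leq4\alpha_1\leq2^{24}/(N\ell)$, which implies \eqref{goal}.
\end{proof}

\section{Examples for the CDARE}\label{sec5}

We first make the sharpness of \eqref{first} explicit.

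\begin{example}\label{ex}\em
Let $\phi:=\pi/(k+3)$. Let $J$ be the upper nilpotent Jordan block of order $k+1$, and let $b$ have the entries $b_j=\cos((j+1)\phi)/\cos\phi$ for $1\leq j\leq k+1$. Consider
\[
A=J-be_1^\top,\quad B=[\,b,\ \varepsilon I\,],\quad R=I,\quad H=0,\quad X_0=\mathrm{diag}(1,\varepsilon^{-2},\dots,\varepsilon^{-2}).
\]
These are the data produced by \eqref{data} and Lemma~\ref{lempen} for $q=z$ and $f(j)$ proportional to $\sin((j+1)\phi)$, $0\leq j\leq k+1$. Indeed, $(Zf-\cos\phi\,f)(j)$ is proportional to $\cos((j+1)\phi)$.

The vector $f$ spans the eigenspace of the Hermitian part of $Z$ on $\mathbb C^{k+2}$ for its largest eigenvalue $\cos\phi$. So $f$ is an eigenvector both of the compression of $Z$ to $g^\perp$ and of its adjoint, and all other eigenvalues of this compression have smaller real part. Thus $\cos\phi$ is a simple eigenvalue of $\Theta$. For small $\varepsilon$, the real matrix $T_{X_k}$ therefore has a simple real eigenvalue, which tends to $\cos\phi$ as $\varepsilon\to0$.

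For $k=1$ this can be checked by hand. We find
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad G=\mathrm{diag}(\varepsilon^2,1+\varepsilon^2),\quad
X_1=\mathrm{diag}\Big(\frac1{1+2\varepsilon^2},\frac1{1+\varepsilon^2}\Big),\quad
\widehat T_{X_1}=\frac{1+2\varepsilon^2}{2+6\varepsilon^2}\,I .
\]
The limit is $\cos^2(\pi/4)=1/2$, while the scalar example of Section~\ref{sec1} gives $4/9$.

The limit $\Theta$ is the same for the initial matrix $X_0'=A^HG^{-1}A$ of \eqref{first}. To see this, note that $x^HX_0'x$ is the minimum of $|u|^2+\varepsilon^{-2}\|w\|^2$ subject to $Ax+bu+w=0$. The argument of Lemma~\ref{lempen} then leads to the terminal constraint $Ax_{k+1}+bu=0$ with terminal cost $|u|^2$. Since $b_{k+1}=-1$ and the last row of $J$ is zero, this constraint says that $x_{k+1}=ue_1$. So the limiting problem is again \eqref{con}.
\end{example}

The rate of convergence in \cite[Theorem 3.1]{fc} is governed by $\rho(\widehat T_{X_M})$. One might hope for a better constant in \eqref{first} when this number is small. There is none, even when it is zero.

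\begin{Theorem}\label{thmnil}
For every $k\geq0$ and $\varepsilon>0$ there is a real CDARE satisfying \eqref{ma}, with $R=I$, $H=0$ and $G>0$, for which $\rho(\widehat T_{X_M})=0$, while the FPI started from $X_0=A^HG^{-1}A$ has
\[
\rho(\widehat T_{X_k})>\cos^2\frac{\pi}{k+3}-\varepsilon .
\]
\end{Theorem}
\begin{proof}
\emph{Step 1: a nilpotent example with $X_0>A^HG^{-1}A$.} Take the real model $(T,\Gamma,E_0)$ of Example~\ref{ex} and add a small multiple of $I$ to $E_0$. Then $E_0>T^H\Gamma^{-1}T$, and \eqref{pencil} holds with a real $\eta$ and a number $\lambda>0$ as close to $\cos\phi$ as we wish. We have $T^H\eta\neq\lambda\eta$, since otherwise \eqref{pencil} would give $0=\eta^H\Gamma_k\eta=\lambda^{2k}\eta^H\Gamma\eta$.

We approximate a direct sum containing $T$ by nilpotent matrices, a familiar device in operator theory \cite{h}. Fix $s>\|T\|$ and let
\[
O_Mx:=\big((I-s^{-2}T^HT)^{1/2}(T/s)^jx\big)_{j=0}^{M-1}.
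\]
Let $J_M$ be $s$ times the nilpotent backward shift on $M$ blocks. As $M\to\infty$, $O_M^HO_M\to I$ and $\|J_MO_M-O_MT\|\to0$. In a real orthonormal basis beginning with the columns of $O_M(O_M^HO_M)^{-1/2}$,
\[
J_M=\begin{bmatrix}T+o(1)&O(1)\\o(1)&T'\end{bmatrix},\qquad\|T'\|\leq s .
\]
A similarity by $\tau I\oplus I$, with $\tau\to0$ slowly enough, turns $J_M$ into a real nilpotent matrix $A=(T\oplus T')+o(1)$.

Form the matrices $W_j$ of Lemma~\ref{lemdp} from $A$, $G:=\Gamma\oplus I$ and $W_0:=E_0^{-1}\oplus(s^2+1)^{-1}I$, and extend $\eta$ by zeros. Then $r:=W_kA^H\eta-\lambda W_{k+1}\eta$ tends to zero, while $h:=A^H\eta-\lambda\eta$ stays away from zero. A multiple of a reflection gives a real symmetric $\Xi$ with $\Xi h=-r$ and $\|\Xi\|=\|r\|/\|h\|\to0$. Replacing $W_0$ by $W_0+\Xi$ adds $\Xi$ to every $W_j$, so \eqref{pencil} becomes exact. For large $M$,
\[
X_0:=(W_0+\Xi)^{-1}=\big(E_0\oplus(s^2+1)I\big)+o(1)>A^HG^{-1}A .
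\]
With $B=G^{1/2}$, $R=I$ and $H=0$, we have $\lambda\in\sigma(T_{X_k})$.

\emph{Step 2: removing the slack.} We now adjust the construction so that $X_0=A^HG^{-1}A$ exactly. For this initial matrix put $V_j:=\sum_{i=0}^jA^iG(A^i)^H$. The induction in Lemma~\ref{lemdp}(ii) gives
\[
X_j=(A^{j+1})^HV_j^{-1}A^{j+1},\qquad A^{k+1}T_{X_k}=V_kV_{k+1}^{-1}A^{k+2}.
\]
As in that lemma, a real $\lambda$ belongs to $\sigma(T_{X_k})$ if and only if
\[
\mathcal L_A(G):=V_kA^H\eta-\lambda V_{k+1}\eta
\]
vanishes for some $\eta\neq0$. For fixed $\lambda$ and $\eta$, this expression is linear in $G$.

Write $(T,\Gamma)$ for the matrices $(A,G)$ of Example~\ref{ex}. By the last paragraph of that example, $\mathcal L_T(\Gamma)=0$ for a real $\eta\neq0$ and a real $\lambda$ close to $\cos\phi$. If $k=0$, then $T=1$, and a direct choice works. Build $A$ as in Step 1 and put $\tilde G:=I+\Xi$, where $\Xi$ is real symmetric. If $k\geq1$, build $A$ in the same way and put $\tilde G:=(\Gamma\oplus I)+\Xi$. In both cases we use $\Xi=0$ and show that the eigenvalue $\lambda$ survives, after choosing the block $T'$ more carefully.

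The eigenvalues of $T$ lie on the unit circle. Indeed, its characteristic polynomial divides $z^{k+2}(z\cos\phi-1)+(z-\cos\phi)$. The unimodular zeros of the latter are the points where $(k+2)\theta-\arg\frac{e^{i\theta}-\cos\phi}{1-e^{i\theta}\cos\phi}$ is a multiple of $2\pi$. This function increases by $2\pi(k+1)$ around the circle and vanishes at $\theta=0,\pm\phi$, which accounts for all $k+3$ zeros. Replacing $T$ by $tT$ with $t<1$ close to $1$, we may assume $\rho(T)<1$, with $\lambda$ still a simple real eigenvalue. After a real change of basis $\|T\|<1$, and we take $s=1$. Then $T'$ is a contraction.

Let $C_M$ be the $k$th closed-loop matrix for the data $(T',I)$, started from $T'^HT'$, and let $C$ be the one for $(T,\Gamma)$. The closed-loop matrix for $(A,\Gamma\oplus I)$ is $(C\oplus C_M)+o(1)$. The similarity parameter $\tau$ may be fixed so that the off-diagonal blocks of $A$ are $O(\tau)$ and $O(\|T\|^M/\tau)$. Take $\tau=\theta^M$ with $\|T\|<\theta<1$. Then all the errors above are $O(\vartheta^M)$ for some $\vartheta<1$.

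Suppose that the spectral radius of this closed-loop matrix $\tilde C_M$ were at most $\lambda'<\lambda$ for all large $M$. Fix $\lambda''\in(\lambda',\lambda)$. Up to an error $O(\vartheta^M)$, the matrix $A$ differs from $J_M$ by a matrix of bounded rank; in fact $A-J_M$ itself has bounded rank and norm, since only a fixed number of rows and columns were rescaled. The same holds for $(\Gamma\oplus I)-I$. Hence $\tilde C_M=C_M^0+U_MV_M^H$, where $U_M$ and $V_M$ have a bounded number of columns and bounded norms, and $C_M^0$ is the closed-loop matrix for $(J_M,I)$. The latter equals $\frac{k+1}{k+2}J_M$ outside a bounded number of rows, so we may take $C_M^0=\frac{k+1}{k+2}J_M$.

For $k\geq1$ we have $\frac{k+1}{k+2}<\cos\phi$, and we may assume $\lambda'>\frac{k+1}{k+2}$. The functions
\[
d_M(z):=\det\big(I-V_M^H(z-C_M^0)^{-1}U_M\big)
\]
are then uniformly bounded and zero-free on $|z|>\lambda'$, with $d_M(\infty)=1$. By the theorems of Montel and Hurwitz they are bounded away from zero on $|z|\geq\lambda''$. So $(\lambda-\tilde C_M)^{-1}$ is uniformly bounded. This contradicts $\tilde C_M=(C\oplus C_M)+o(1)$ and $\lambda\in\sigma(C)$.

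For $k=0$ we correct $G$ as in Step 1. Take $A=J_M$ with scalar blocks and $s=1$, but now with a tridiagonal-free description of $G$ through the equation $\mathcal L_A(G)=0$, that is,
\[
G(A^H-\lambda)\eta=\lambda AGA^H\eta .
\]
For $0<\lambda<1/2$ choose $\eta$ and $v$ such that, with $\eta':=A^H\eta$ and $w:=\lambda^{-1}v-Av$, the matrix $[\eta,\eta']^\top[w,v]$ is symmetric and positive definite. Then some real $G>0$ has $G\eta=w$ and $G\eta'=v$, which is the displayed equation. In terms of $n_i:=\eta^\top A^iv$, this matrix is
\[
\begin{bmatrix}n_0/\lambda-n_1&n_0\\ n_1/\lambda-n_2&n_1\end{bmatrix}.
\]
For $M=3$ and $\eta=e_1$, the numbers $n_0,n_1,n_2$ are the entries of $v$ and are arbitrary. The choice $n_0=n_1=1$, $n_2=1/\lambda-1$ makes the matrix symmetric with determinant $1/\lambda-2>0$, as required.

In all cases $A$ is nilpotent, so $X_j=0$ for large $j$. Hence $X_M=0$, and $\widehat T_{X_M}=A^2$ is nilpotent.
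\end{proof}

\section{Concluding remarks}\label{sec6}

Under the assumptions \eqref{ma}, the inequality $\rho(\widehat T_{X_k})<1$ of \cite{fc} can be replaced, for $X_0\in\mathcal S_q$, by the inclusion $\sigma(\widehat T_{X_k})\subseteq\Lambda_{q,k}$. No smaller closed set is valid for all orders. For fixed $q$, the worst margin among equations of order at most $n\geq2$ is of size $1/k^2$ during the first $n$ steps and of size $1/(nk)$ afterwards. All bounds were proved for linear models, so they also apply to the standard Riccati recursion under \eqref{model}, with $\Omega(z^{k+1}q)$ in place of $\Lambda_{q,k}$.

Our examples approach the extremal values, and we do not claim that these values are attained. The constants in Theorem~\ref{thmdim} are far apart. The exact worst margin for a fixed order $n$ much smaller than $k$ remains open.

\end{document}
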